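# Early order commitment in distribution trees: an exact algorithm, a matching conditional lower bound and an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** In a distribution system with early order commitment, each stage may receive a different advance notice for the demand of each retailer. It pays a concave cost $hy^s$ for the uncertainty $y$ that remains. We determine the complexity of choosing all these notices on a tree, for every fixed rational $s\in(0,1)$. Let $N$ be the sum of the integer lead times, demand weights and cost coefficients. An optimal solution can be found with $N^{O(\log N)}$ real arithmetic operations, whatever the number of levels. Under the Exponential Time Hypothesis, no algorithm running in time $N^{o(\log N)}$ attains even the factor $1+1/N$. With data in binary the problem is NP-hard, and we give a polynomial-time approximation scheme.

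**Keywords** concave minimization, quasi-polynomial algorithms, approximation schemes, supply chain management

**MSC(2020):** 90C26, 90C60, 90B05

## 1 Introduction

Concave minimization is NP-hard in general, but the instances that come from safety stock placement often have enough structure to be solved exactly. Simpson [14] treated serial systems, Inderfurth [10] distribution trees, and Graves and Willems [6] all tree networks, for which Lesnaia [11] gave a polynomial-time algorithm. General acyclic networks are NP-hard [12], and a pseudo-polynomial method was recently obtained for bounded treewidth [18]. These algorithms assume that a stage quotes one service time for all of its demand. Service times that depend on the customer have been handled by metaheuristics [5].

Such dependence is the point of early order commitment (EOC) [16, 17], under which each retailer orders a chosen number of periods in advance. Wang, Xie and Xiong [15] reduced a multi-level EOC model to a nested 0-1 program with $n$ retailers and $m$ concave terms, and solved it with complexity $O(n^{(m^2+m)/2})$. In their model the upstream stages form one chain, and the intermediate stages only relay the retailers' commitments. Their objective is submodular on a lattice of sets, so submodular minimization [7] applies for all $m$. However, merely relaying commitments can raise the cost by a factor of order $\sqrt m$ (Proposition 4.2).

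In this paper the stages form an arbitrary rooted tree, and all of them may commit. Let $V$ be the set of stages, and call the leaves $1,\dots,n$ retailers. Write $u\preceq v$ if $u$ lies on the path from the root to $v$. We study the following problem:

$$\text{Min}\quad f(x)=\sum_{v\in V}h_v\Big(\sum_{i\succeq v}a_ix_{vi}\Big)^s, \tag{1}$$

$$\text{s.t.}\quad \sum_{u\preceq v\preceq i}x_{vi}\geqslant\sum_{u\preceq v\preceq i}L_v-D_i,\qquad x_{ui}\geqslant0,\qquad\text{for every retailer } i \text{ and every } u\preceq i.$$

Here $s\in(0,1)$ is a fixed rational number. The lead times $L_v$, weights $a_i$ and cost coefficients $h_v$ are positive integers. The permitted customer delays $D_i$ are integers with $0\leqslant D_i\leqslant\sum_{v\preceq i}L_v$. The variable $x_{vi}$ is the length of time for which stage $v$ covers the demand of retailer $i$.

Let $m$ be the number of levels, let $N=\sum_v(L_v+h_v)+\sum_ia_i$, and let OPT be the optimal value. An *operation* is an arithmetic operation, a comparison, or a fixed rational power of a real number. Implied constants depend only on $s$. Our results are as follows.

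- Problem (1) can be solved exactly with $N^{O(\min\{m,\log N\})}$ operations. A Turing machine attains additive error $2^{-N}$ within the same bound (Theorem 2.2).
- Under the Exponential Time Hypothesis (ETH), no Turing machine attains the factor $1+1/N$ in time $N^{o(\log N)}$. With binary data the problem is NP-hard. Both statements hold even if all $D_i=0$ and $h_v$ increases downstream (Theorem 3.1).
- With binary data there is a polynomial-time approximation scheme. If all $D_i=0$, then for fixed accuracy it needs only $|V|(\log N)^{O(1)}$ operations (Theorem 2.3).

Thus, under ETH, solving Problem (1) to high accuracy takes time $N^{\Theta(\log N)}$, and there is neither a pseudo-polynomial algorithm nor a fully polynomial approximation scheme. We know of no earlier subexponential algorithm, approximation scheme or hardness result for this problem.

The main structural fact is Theorem 2.1: at an optimum, only $O(\log N)$ ancestors of any stage are relevant to the subtree below it. The tools that we borrow are tangent linearization of concave costs (see [13]), the shifting method [1, 8], the rounding idea of exponential histograms [2], and Sidon sets [4].

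Section 2 gives the two algorithms and Section 3 the lower bounds. Section 4 derives Problem (1) from the EOC model. Section 5 extends the exact results to other costs and to real data.

## 2 Algorithms

Call $P_v=\sum_{u\preceq v}L_u$ the *position* of $v$, and $y_v(x)=\sum_{i\succeq v}a_ix_{vi}$ its *load*. Let $E_i=P_i-D_i$ and $p=s/(1-s)$. For $t\in(0,\infty]$ define
$$\psi_v(t)=(1-s)h_v(sh_v/t)^p.$$
We use the conventions $\infty\cdot0=0$ and $0^{s-1}=\infty$. The lines $\psi_v(t)+ty$ are the tangents of $h_vy^s$, so for $y\geqslant0$,

$$h_vy^s\leqslant\psi_v(t)+ty,\quad\text{with equality if and only if } t=sh_vy^{s-1}. \tag{2}$$

A *price vector* is an element $\lambda\in(0,\infty]^V$. Let $\pi_v(t)$ be the largest position of a stage $u\preceq v$ with $\lambda_u\leqslant t$, or $0$ if there is none. Define

$$\Phi(\lambda)=\sum_v\psi_v(\lambda_v)+\sum_ia_i\int_0^\infty(E_i-\pi_i(t))^+\,dt. \tag{3}$$

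For a stage $u$ of finite price, let $u^-$ be its nearest proper ancestor of strictly smaller price. If there is none, let $u^-$ be a dummy stage $0$ with $P_0=0$.

The *chain* of $v$ is obtained by starting at the last stage $u\preceq v$ of finite price and applying $u\mapsto u^-$ until $0$ is reached. We list it from the root downwards as $u_1,\dots,u_r$, and put $u_0=0$. Its prices increase strictly, and $\pi_v(t)$ is the position of its last member of price at most $t$.

Finally, define $x^\lambda$ by
$$x^\lambda_{ui}=\min\{P_u,E_i\}-\min\{P_{u^-},E_i\}$$
if $u$ is in the chain of $i$, and $x^\lambda_{ui}=0$ otherwise.

**Lemma 2.1.** *The following statements hold, also for real data.*

(a) *For every feasible $x$ and every $\lambda$, we have $\Phi(\lambda)\leqslant\sum_v(\psi_v(\lambda_v)+\lambda_vy_v(x))$.*

(b) *If $\Phi(\lambda)<\infty$, then $x^\lambda$ is feasible and gives equality in* (a). *In particular, $f(x^\lambda)\leqslant\Phi(\lambda)$.*

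(c) *We have $\min\Phi=\mathrm{OPT}$. If $\lambda$ minimizes $\Phi$, then $x^\lambda$ is optimal and $\lambda_v=sh_vy_v(x^\lambda)^{s-1}$ for all $v$.*

*Proof.* Part (a). On the path to $i$, all stages beyond position $\pi_i(t)$ have price greater than $t$. The constraints therefore give
$$\sum_{v\preceq i:\ \lambda_v>t}x_{vi}\geqslant(E_i-\pi_i(t))^+. \tag{4}$$
Integrate over $t$, multiply by $a_i$, and sum over $i$.

Part (b). Let $u_1,\dots,u_r$ be the chain of $i$. Since the integral in (3) is finite, $P_{u_r}\geqslant E_i$. Hence $\sum_{l>j}x^\lambda_{u_li}=(E_i-P_{u_j})^+$ for $0\leqslant j\leqslant r$. This gives feasibility and equality in (4). The last assertion follows from (2).

Part (c). Given a feasible $x$, take $\lambda_v=sh_vy_v(x)^{s-1}$. Then $f(x^\lambda)\leqslant\Phi(\lambda)\leqslant f(x)$. There are finitely many vectors $x^\lambda$, so both minima are attained and are equal. For a minimizer $\lambda$ we get $f(x^\lambda)=\Phi(\lambda)$, which forces equality in (2) at every stage. □

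Let $\beta=(1-s)/2$ and
$$\zeta=\sup_{r>0}\ r^\beta\,\frac{(1+r)^s-1}{sr}.$$
We claim that $\zeta<1$. Writing $1+r=e^{2\xi}$, we have
$$(1+r)^s-1=2e^{s\xi}\sinh(s\xi)\leqslant2se^{s\xi}\sinh\xi=sr(1+r)^{-\beta}.$$
So the function under the supremum is at most $(r/(1+r))^\beta<1$. It is continuous and tends to $0$ as $r\to0$ and as $r\to\infty$, which proves the claim. Set
$$K=\min\Big\{m,\ 1+\Big\lfloor\frac{3\ln N}{\ln(1/\zeta)}\Big\rfloor\Big\},\qquad \Pi_v=\{sh_vy^{s-1}\mid y=0,1,\dots,N^2\}.$$

**Theorem 2.1.** *Every minimizer $\lambda$ of $\Phi$ has the following properties:*

(a) *$\lambda_v\in\Pi_v$ for every stage $v$;*

(b) *the chain of every stage has at most $K$ members.*

*Proof.* Let $x=x^\lambda$ and $y_v=y_v(x)$. The loads are integers between $0$ and $N^2$, so Part (a) follows from Lemma 2.1(c).

Part (b). A stage $u$ of finite price has $y_u>0$. For such a stage put
$$I_u=\{i\mid x_{ui}>0\},\qquad A_u=\sum_{i\in I_u}a_i,\qquad \ell_u=y_u/A_u.$$
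The number $\ell_u$ is an average of positive integers $x_{ui}$, so $1\leqslant\ell_u\leqslant P_u-P_{u^-}$.

Let $u=w^-$ and $w$ be consecutive members of a chain. For each $i\in I_w$, both stages are in the chain of $i$, and $E_i>P_u$. Hence $x_{ui}=P_u-P_{u^-}\geqslant\ell_u$.

For all $i\in I_w$ simultaneously, decrease $x_{ui}$ by $\ell_u$ and increase $x_{wi}$ by $\ell_u$. The solution stays feasible because $w$ is downstream of $u$. By concavity, the cost at $u$ falls by at least $\lambda_u\ell_uA_w$. With $r=\ell_u/\ell_w$, the cost at $w$ rises by

$$h_wy_w^s\big((1+r)^s-1\big)=\lambda_w\ell_uA_w\,\frac{(1+r)^s-1}{sr}. \tag{5}$$

Since $x$ is optimal, $\lambda_u\leqslant\lambda_w((1+r)^s-1)/(sr)$. Multiplying by $\ell_u^\beta=r^\beta\ell_w^\beta$, we obtain
$$\lambda_u\ell_u^\beta\leqslant\zeta\,\lambda_w\ell_w^\beta.$$
On the other hand, every number $\lambda_u\ell_u^\beta=sh_u(A_u^2\ell_u)^{-\beta}$ lies in $[sN^{-2},sN]$. A chain with $j$ members therefore satisfies $\zeta^{-(j-1)}\leqslant N^3$. Clearly also $j\leqslant m$. □

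The ancestors of a stage affect its subtree only through the chain of its parent. Theorem 2.1 thus allows dynamic programming over short chains.

A *state* is a list $\Sigma$ of pairs $(u,t)$, with $t\in\Pi_u$ finite, in which both the stages and the prices increase strictly. Let $\Sigma\oplus(v,\infty)=\Sigma$. For finite $t$, obtain $\Sigma\oplus(v,t)$ by deleting the pairs of price at least $t$ and appending $(v,t)$. This rule turns the chain of the parent of $v$ into the chain of $v$.

**Algorithm 2.1.**

Step 1: List all states with at most $K$ pairs.

Step 2: Process the stages from the leaves to the root. For each stage $v$ and each listed state $\Sigma$ consisting of proper ancestors of $v$, compute
$$F_v(\Sigma)=\min\big\{\psi_v(t)+G_v(\Sigma\oplus(v,t))\ \big|\ t\in\Pi_v,\ |\Sigma\oplus(v,t)|\leqslant K\big\}. \tag{6}$$
If $v$ is a retailer, $G_v(\Sigma')$ is its term in the second sum of (3), evaluated for the chain $\Sigma'$. Otherwise $G_v(\Sigma')$ is the sum of $F_c(\Sigma')$ over the children $c$ of $v$.

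Step 3: Starting at the root with the empty state, recover the minimizing prices $\lambda$. Output $x^\lambda$.

**Theorem 2.2.** *Algorithm 2.1 solves Problem* (1) *with $N^{O(\min\{m,\log N\})}$ operations. On a Turing machine it finds, within the same time bound, a feasible solution of cost at most $\mathrm{OPT}+2^{-N}$.*

*Proof.* By induction on the tree, (6) minimizes $\Phi$ over the vectors with properties (a) and (b) of Theorem 2.1. That theorem and Lemma 2.1 show that the output is optimal. There are at most $(N^3+1)^K$ states, which gives the complexity.

Since $s$ is rational, a Turing machine can compare two prices exactly by raising them to a fixed integer power. It can evaluate the at most $2N$ terms of (3) with $O(N)$ binary digits, and so find $\lambda$ with $\Phi(\lambda)\leqslant\mathrm{OPT}+2^{-N}$. Now apply Lemma 2.1(b). □

Our second algorithm is polynomial in $\log N$ rather than quasi-polynomial in $N$. It cuts the price axis into bands and treats each band separately.

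Let $0<\varepsilon\leqslant1/2$, $\delta=1/\lceil\varepsilon^{-1/2}\rceil$ and $J=\delta^{-3}$. The *grid* consists of the numbers $t_j=sN^{-2}(1+\delta)^j$, $j\geqslant0$, that do not exceed $N$. For an interval $I$, let $\Phi_I$ be the function (3) with the integrals restricted to $I$.

**Algorithm 2.2.**

Step 1: For each $o\in\{1,\dots,J\}$, cut $[0,\infty)$ at the grid points $t_j$ with $j\geqslant1$ and $j\equiv o\pmod J$. This gives bands $I$, closed on the left, each containing at most $J$ grid points.

Step 2: For each band $I$, find a minimizer $\lambda^I$ of $\Phi_I$ among the vectors whose finite entries are grid points in $I$.

Step 3: Choose the offset $o$ with the least value of $\sum_I\Phi_I(\lambda^I)$. Put $\lambda_v=\min_I\lambda^I_v$ and output the nonzero entries of $x^\lambda$.

**Theorem 2.3.** *Algorithm 2.2 finds a feasible solution of cost $(1+O(\varepsilon))\mathrm{OPT}$ with $|V|(m+1)^{O(\varepsilon^{-3/2})}\log N$ operations. It is a polynomial-time approximation scheme for binary data. If all $D_i=0$, the same guarantee can be obtained with $|V|(\varepsilon^{-1}\log N)^{O(\varepsilon^{-3/2})}$ operations.*

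*Proof.* Lowering prices does not increase the integrands in (3), and $\psi_v(\lambda_v)\leqslant\sum_I\psi_v(\lambda_v^I)$. Hence the vector of Step 3 satisfies $\Phi(\lambda)\leqslant\sum_I\Phi_I(\lambda^I)$. By Lemma 2.1(b), it suffices to bound this sum.

Let $\lambda^*$ minimize $\Phi$, and let $y_v=y_v(x^{\lambda^*})$. The finite entries of $\lambda^*$ lie in $[sN^{-2},N]$. Round them down to the grid to obtain $\bar\lambda$. With $\xi=\bar\lambda_v/\lambda_v^*$ we have
$$\psi_v(\bar\lambda_v)+\bar\lambda_vy_v=h_vy_v^s\big((1-s)\xi^{-p}+s\xi\big).$$
The last factor has value $1$ and derivative $0$ at $\xi=1$. So Lemma 2.1(a) gives $\Phi(\bar\lambda)\leqslant(1+O(\delta^2))\mathrm{OPT}$.

For a band $I$, obtain $\bar\lambda^I$ from $\bar\lambda$ by raising the entries below $I$ to its left endpoint and the entries above $I$ to $\infty$. This does not change $\pi_i(t)$ for $t\in I$. Therefore
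$$\sum_I\Phi_I(\lambda^I)\leqslant\sum_I\Phi_I(\bar\lambda^I)=\Phi(\bar\lambda)+\sum_v\ \sum_{\text{cut points }t_j>\bar\lambda_v}\psi_v(t_j).$$
Each grid point is a cut point for at most one offset. The average of the double sum over the offsets is thus at most
$$\frac1J\sum_v\psi_v(\bar\lambda_v)\sum_{j\geqslant1}(1+\delta)^{-pj}=O\Big(\frac1{J\delta}\Big)\Phi(\bar\lambda)=O(\varepsilon)\mathrm{OPT}.$$
This proves the guarantee.

Step 2 is carried out by a recursion like (6). The state is the list of values $\pi_v(t)$ at the grid points $t\in I$. The value $\pi_v(t)$ is $P_v$ if $\lambda_v\leqslant t$, and is inherited from the parent otherwise. There are at most $(m+1)^J$ states per stage, and $O(J+\delta^{-1}\log N)$ bands over all offsets. This gives the first bound. It is enough to evaluate $\psi_v$ with relative error $\varepsilon$, so the bit complexity is polynomial for fixed $\varepsilon$.

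Now let all $D_i=0$. Let $Q_v$ be the set of integers $q\in[0,P_v]$ such that, for some $j\geqslant0$, $2^j$ divides $q$ and $P_v-q\leqslant(1+1/\varepsilon)2^j$. It has $O(\varepsilon^{-1}\log N)$ elements, including $0$ and $P_v$. Let $r_v$ denote rounding down to $Q_v$.

For an integer $q\in[0,P_v]$, take the least $j\geqslant0$ with $2^j\geqslant\varepsilon(P_v-q)$. Rounding $q$ down to a multiple of $2^j$ gives an element of $Q_v$. Hence
$$P_v-r_v(q)\leqslant(1+2\varepsilon)(P_v-q).$$
If $u\preceq v$, then $Q_v\cap[0,P_u]\subseteq Q_u$, so $r_v(r_u(q))=r_v(q)$ for $q\leqslant P_u$. The recursion can therefore store $r_v(\pi_v(t))$ in place of $\pi_v(t)$, and errors do not accumulate. It then minimizes a function between $\Phi_I$ and $(1+2\varepsilon)\Phi_I$, using at most $|Q_v|^J$ states per stage. □

## 3 Lower bounds

ETH asserts that, for some $c>0$, 3-SAT with $r$ variables cannot be solved in time $O(2^{cr})$. It implies that 3-colorability of graphs with $r$ vertices cannot be decided in time $2^{o(r)}$ [9].

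We reduce from 3-colorability. Let the vertices of a graph be divided into $k\geqslant2$ groups of $\nu$ vertices each. We may assume that each group has a proper 3-coloring.

The tree will have a trunk with one very large retailer at its end. That retailer is almost indifferent among many stocking patterns, which encode the colorings. Small gadgets attached to the trunk break the tie in favor of proper colorings.

All $D_i$ are $0$ in this section. By Lemma 2.1 we need only consider *all-or-nothing* solutions. In these, each retailer *uses* a set of stages on its path, including itself, and each used stage covers the distance from the previous used stage, or from position $0$. We work with real data first and round them at the end.

**Encoding the colorings.** Let $Q=k3^\nu$ and $Y=2Q^3$. Number all pairs (group, proper coloring of that group) by distinct integers $\xi\in[0,Q)$. Give such a pair the *code* $z=\xi+2Q\xi^2<Y$. A sum of two codes determines $\xi+\xi'$ and $\xi^2+\xi'^2$, and hence the two pairs.

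Let $\mathcal Z_j$ be the set of codes of group $j$. For $j<l$, let $\chi_{jl}:\mathbb Z\to\{0,1\}$ be the indicator of the sums $z+z'$ for which $z\in\mathcal Z_j$ and $z'\in\mathcal Z_l$ give the same color to the two ends of some edge. Define
$$\chi(z)=\sum_{j<l}\chi_{jl}(z_j+z_l),\qquad z\in\mathcal Z_1\times\dots\times\mathcal Z_k.$$
Then $\min\chi=0$ if the graph is 3-colorable, and $\min\chi\geqslant1$ otherwise.

**Lemma 3.1.** *There are weights $\omega_{jl\sigma c}\in[1,5]$ and quadratic polynomials $q_j$ with coefficients of absolute value at most $(kY)^{O(1)}$, computable in time $(kY)^{O(1)}$, such that*
$$\chi(z)=\sum_jq_j(z_j)+\sum_{j<l}\ \sum_{\sigma=\pm1}\ \sum_{c=-2Y}^{2Y}\omega_{jl\sigma c}\min\{c-z_j,\ \sigma z_l\}. \tag{7}$$

*Proof.* Fix $j<l$ and put $\Delta(c)=\chi_{jl}(c-1)-2\chi_{jl}(c)+\chi_{jl}(c+1)$. For integers $y$ with $|y|\leqslant2Y$, and sums over $|c|\leqslant2Y$, we have
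$$\sum_c\Delta(c)|y-c|=2\chi_{jl}(y),\qquad\sum_c|y-c|=y^2+2Y(2Y+1).$$
The first identity follows by summation by parts. Moreover, $\min\{c-z_j,\sigma z_l\}$ is an affine function minus $\frac12|z_j+\sigma z_l-c|$.

Take the weight $3-\Delta(c)$ for $\sigma=1$ and the weight $3$ for $\sigma=-1$. The terms for the pair $(j,l)$ then add up to $\chi_{jl}(z_j+z_l)-3z_j^2-3z_l^2$ plus an affine function. Choose the $q_j$ to cancel the quadratic and affine terms. □

**Constants.** The following constants depend only on $s$. Let $\alpha_{-1}=s^{3/2}$ and $\rho=\alpha_{-1}^{-1-p}(\alpha_{-1}-s^2)>0$. The function $\alpha^{-1-p}(s^2-\alpha)$ decreases from $\infty$ to $0$ on $(0,s^2]$. So we can choose $\alpha_1\in(0,s^2)$ with
$$\alpha_\sigma^{-1-p}(s^2-\alpha_\sigma)=\sigma\rho\qquad(\sigma=\pm1). \tag{8}$$
Put
$$\kappa=\tfrac12\min\{\alpha_1,2^s-1\},\qquad g(e)=\frac{1+\kappa-(1-e)^s}{(1+e)^s}.$$
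Then $g(0)=\kappa<1/2$ and $g'(0)=s(1-\kappa)$. Choose $\bar e\in(0,\kappa]$ such that, for $0\leqslant e\leqslant\bar e$,
$$g'(e)\geqslant\frac s4,\quad g(e)\leqslant\frac12,\quad\kappa e^s\geqslant2e,\quad\frac{s\kappa}2\leqslant sg(e)(1+e)^{s-1}<\alpha_1,\quad s(1-e)^{s-1}<s^{3/4}. \tag{9}$$
Choose an integer $C$ so large that
$$s\kappa C>2,\qquad(5^s-4^s)\kappa C\geqslant2,\qquad\Big(\frac{\alpha_{-1}}{\alpha_1C}\Big)^p\leqslant1-s^{1/8}. \tag{10}$$

Let $\varepsilon_0\leqslant\bar e$ be a sufficiently small positive constant, and put
$$e^*=\frac{\varepsilon_0}{k^2Y^2},\qquad\eta=\frac{e^*}{C^{pk}Y},\qquad X=2^kY,\qquad Z=X^b,$$
where $b$ is a sufficiently large constant. Below, $B$ denotes a quantity of the form $X^{O(1)}$. It may change from line to line, but its exponent does not depend on $b$.

**The trunk.** The trunk is a path of $k$ blocks, with its stages ordered by position. Block $j$ consists of the following stages.

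- For each $z\in\mathcal Z_j$ there is a *candidate* $u$ with offset $e=\eta C^{pj}z\leqslant e^*$, position $2j-1+e$, and base coefficient $g_u=C^jg(e)$.
- There is one *anchor* $u$ with position $2j$ and base coefficient $g_u=C^j$.

The last anchor is a retailer of weight $Z$. An anchor has $h_u=Z^{1-s}g_u$, and a candidate has
$$h_u=Z^{1-s}\Big(g_u+\frac{q_j(z)}{Z(1+e)^s}\Big).$$

Let $O$ be the set of stages used by this large retailer. Let $\ell_u$ be the distance that $u\in O$ covers for it, and put $\Gamma(O)=\sum_{u\in O}g_u\ell_u^s$. Call $O$ *regular* if it consists of all anchors and exactly one candidate from each block. Regular sets correspond to the vectors $z\in\mathcal Z_1\times\dots\times\mathcal Z_k$.

**Lemma 3.2.** *Let $\Gamma_0=(1+\kappa)\sum_{j=1}^kC^j$. If $O$ is regular, then $\Gamma(O)=\Gamma_0$. Otherwise $\Gamma(O)\geqslant\Gamma_0+\eta$.*

*Proof.* Suppose first that $O$ contains all anchors, and consider the contribution of block $j$ divided by $C^j$. With one candidate it is $g(e)(1+e)^s+(1-e)^s=1+\kappa$. With no candidate it is $2^s\geqslant1+2\kappa$.

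With several candidates, let $e<e'$ be the extreme offsets. Since $g\geqslant\kappa$ and $y^s$ is subadditive, the contribution is at least
$$g(e)(1+e)^s+\kappa(e'-e)^s+(1-e')^s=1+\kappa+\kappa(e'-e)^s-\big((1-e)^s-(1-e')^s\big).$$
By (9), this is at least $1+\kappa+(e'-e)\geqslant1+\kappa+\eta$.

Now suppose that some anchor is missing, and let anchor $j$ be the last such. The next member of $O$ lies in block $j+1$, at a distance $d'\leqslant2$ from this anchor. The previous member, or position $0$, is at a distance $d\geqslant1/2$. Inserting anchor $j$ lowers $\Gamma$ by at least
$$\kappa C^{j+1}\big((d+d')^s-d'^s\big)-C^jd^s\geqslant C^jd^s\big((5^s-4^s)\kappa C-1\big)\geqslant\tfrac12.$$
Here we used $d'/d\leqslant4$ and the fact that $(1+r)^s-r^s$ decreases in $r$. Repeating the insertion leads to the first case. □

Fix a regular set $O$, with codes $z_j$ and offsets $e_j$. Give $u\in O$ the price $sg_u\ell_u^{s-1}$. Let $\lambda_j'$ and $\lambda_j''$ be the prices of the candidate and the anchor of block $j$. By (9) and (10),
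$$\lambda_j'<\alpha_1C^j<\alpha_{-1}C^j<\lambda_j''<s^{3/4}C^j<C^j<\lambda'_{j+1}, \tag{11}$$
where the last inequality is for $j<k$.

For $u\in O$ put $\Lambda(u)=s\sum_{v\in O,\,v\preceq u}g_v\ell_v^s$, and put $\Lambda(0)=0$. This is the cost per unit weight of using all members of $O$ up to $u$ at these prices. Since the prices increase, no other subset of $O$ ending at $u$ is cheaper.

At anchor $j$, the value of $\Lambda$ is $\Lambda_j=s(1+\kappa)(C+\dots+C^j)$, independently of $z$. At the candidate of block $j$ it is $\Lambda_j-sC^j(1-e_j)^s$. Define
$$\phi(t)=\min_u\{\Lambda(u)-tP_u\},$$
where $u$ ranges over $0$ and the members of $O$ other than the last anchor. The minimum is attained at the last such $u$ of price at most $t$. So (11) gives
$$\phi(t)=\Lambda_j-2jt\qquad\text{for } s^{3/4}C^j\leqslant t\leqslant C^j,\ j<k. \tag{12}$$

For $t=\alpha_\sigma C^j$ the minimum is attained at the candidate of block $j$. Put $\bar\phi(t)=\Lambda_j-sC^j-(2j-1)t$, which does not depend on $z$. Then
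$$\phi(t)=\bar\phi(t)+C^j\big((s^2-\alpha_\sigma)e_j+O(e_j^2)\big).$$
Substituting $e_j=\eta C^{pj}z_j$ and using (8), we obtain
$$\frac{t^{-1-p}}{\eta\rho}\big(\phi(t)-\bar\phi(t)\big)=\sigma z_j+O(Ye^*)\qquad\text{for }t=\alpha_\sigma C^j. \tag{13}$$
Thus a downstream stage with a suitable price can read any code with either sign.

**The gadgets.** We build one gadget for each term $(j,l,\sigma,c)$ of (7). Let $\omega$ be its weight, and define
$$t_1=\alpha_{-1}C^j,\qquad t_2=\alpha_\sigma C^l,\qquad W_r=\frac{\omega}{\eta\rho}\,t_r^{-1-p}\quad(r=1,2),\qquad W_0=W_1-W_2.$$
Let $\gamma=s^{-1}(\omega/(\eta\rho))^{1-s}$, so that $t_r=s\gamma W_r^{s-1}$ for $r=1,2$. By (10), the ratio $w=W_2/W_1$ satisfies $w^s=(t_1/t_2)^p\leqslant1-s^{1/8}$. All of $t_1,t_2,W_0,W_1,W_2,\gamma$ lie in $[1/B,B]$.

Put $M=Z^2$ and $M'=Z^5$. The gadget has three stages.

- A *warehouse* is a child of the last candidate of block $k$. It has position $M$ and cost coefficient $\gamma M^{1-s}$.
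- A *captive retailer* is a child of the warehouse. It has position $M+1$, weight $W_2$ and cost coefficient $Z^3$.
- A *flexible retailer* is a child of the warehouse. It has position $M'$, weight $W_0$ and cost coefficient $\theta(W_0M')^{1-s}/s$.

The number $\theta$ is the solution of the linear equation $\Theta_1-\Theta_2=\omega c$, where
$$\Theta_1=\gamma MW_1^s+W_1\bar\phi(t_1)-\theta W_0M,\qquad\Theta_2=\gamma MW_2^s+W_2\bar\phi(t_2)+W_0(\Lambda_j-2j\theta).$$
It differs by at most $B/M$ from
$$\frac{\gamma(W_1^s-W_2^s)}{W_0}=s^{1/2}C^j\,\frac{1-w^s}{1-w}\in\big[s^{5/8}C^j,\ s^{1/2}C^j\big].$$
Hence (12) applies to $t=\theta$ when $b$ is large.

The cost coefficients increase downstream. Along the trunk, $g_u$ increases by at least $s\eta/4$ at each step, whereas the perturbation by $q_j$ is at most $B/Z$. Up to factors in $[1/B,B]$, the coefficients are $Z^{1-s}$ on the trunk, $Z^{2(1-s)}$ at the warehouses, and $Z^3$ or $Z^{5(1-s)}$ at their retailers.

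**Lemma 3.3.** *Let $V_0=Z\Gamma_0+\sum_{\rm gadgets}\big(Z^3W_2^s+\theta W_0M'/s+\Theta_2\big)$. Then*
$$|\mathrm{OPT}-V_0-\min\chi|\leqslant1/4.$$

*Proof.* Consider an optimal all-or-nothing solution. Every captive retailer uses its warehouse. Otherwise, adding the warehouse to its set would save at least $Z^3W_2^s(2^s-1)$ and cost at most $\gamma MW_1^s\leqslant BZ^2$. So the captive retailer's own stage costs $Z^3W_2^s$.

We next expand the costs of the other two stages of a gadget. Say that the gadget is in *mode* 1 if its flexible retailer uses the warehouse, and in mode 2 otherwise. In mode $r$, the load of the warehouse is $W_rM-\xi$. Here $\xi\leqslant B$ is the sum, over its users, of the weight times the position of the last trunk stage used (position $0$ if there is none). By Taylor's formula the warehouse costs
$$\gamma MW_r^s-t_r\xi \tag{14}$$
up to an error $B/M$. If the last stage that the flexible retailer uses before itself has position $P\leqslant M$, then its own stage costs
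$$\theta W_0M'/s-\theta W_0P \tag{15}$$
up to an error $BM^2/M'=B/Z$.

We claim that $O$ is regular and that the gadget retailers use no trunk stage outside $O$. To see this, modify the solution by replacing $O$ with a regular set and deleting all trunk stages from the sets of the gadget retailers. The trunk then costs at most $Z\Gamma_0+B$. The modes are unchanged, so by (14) and (15) the other costs change by at most $B$. Hence the trunk costs at most $Z\Gamma_0+B$ in the optimal solution too.

If $O$ were irregular, the trunk would cost at least $Z(\Gamma_0+\eta)-B$ by Lemma 3.2. If a stage outside $O$ were used, its load would be at least $1/B$, and the trunk would cost at least $Z\Gamma_0-B+Z^{1-s}/B$. Both are impossible for large $b$, and the claim follows.

It remains to minimize over the solutions with the properties just proved. Fix a regular $O$ with code vector $z$, and let $y'_u\leqslant B$ be the load that the gadgets place on $u\in O$. Since $\ell_u\geqslant1/2$, Taylor's formula shows that the trunk costs
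$$Z\Gamma_0+\sum_jq_j(z_j)+\sum_{u\in O}sg_u\ell_u^{s-1}y'_u$$
up to an error $B/Z$. In the last sum, a retailer of weight $a$ whose last trunk stage is $u$ contributes at least $a\Lambda(u)$, and it can attain this value.

After these expansions the gadgets are independent. For a given mode, so are the two retailers of a gadget. Omitting the constant $Z^3W_2^s+\theta W_0M'/s$, the least costs of a gadget in modes 1 and 2 are, respectively,
$$\gamma MW_1^s+W_1\phi(t_1)-\theta W_0M=\Theta_1-\omega z_j+O(Ye^*),$$
$$\gamma MW_2^s+W_2\phi(t_2)+W_0\phi(\theta)=\Theta_2+\omega\sigma z_l+O(Ye^*).$$
Here we used (12) and (13). Since $\Theta_1=\Theta_2+\omega c$, the smaller of the two is
$$\Theta_2+\omega\min\{c-z_j,\ \sigma z_l\}+O(Ye^*).$$
Sum over the $O(k^2Y)$ gadgets and apply (7). The least total cost for the given $z$ is $V_0+\chi(z)$, up to an error $O(\varepsilon_0)+B/Z\leqslant1/4$. □

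**Theorem 3.1.** *Fix a rational $s\in(0,1)$. Consider the instances of Problem* (1) *in which all $D_i=0$ and $h_v$ increases along every path from the root. The task of finding a feasible solution of cost at most $(1+1/N)\mathrm{OPT}$*

(a) *is NP-hard for binary data;*

(b) *cannot be performed in time $N^{o(\log N)}$ unless ETH fails.*

*Proof.* The tree above has $O(k^2Y)$ stages. For some constant $c_0$, all its data and its optimal value lie in $[X^{-c_0},X^{c_0}]$, and $h_v$ increases by at least $X^{-c_0}$ along each arc.

Let $T=X^{b'}$ for a sufficiently large constant $b'$. Multiply every $L_v$, $a_i$ and $h_v$ by $T$, and replace it by an integer within distance $1$. The data remain positive, and $h_v$ still increases downstream.

Every load in an all-or-nothing solution is a sum of products $a_iL_v$. So the cost of each such solution is multiplied by $T^{1+2s}(1+O(X^{c_0}/T))$. Also $T\leqslant N\leqslant X^{O(1)}$. A solution within the factor $1+1/N$ therefore determines the optimal value of the unrounded instance up to an error $1/8$. By Lemma 3.3, it decides whether the graph is 3-colorable. The integer data, and a sufficiently accurate value of $V_0$, can be computed in time polynomial in $k$ and $Y$.

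Part (a). Take $\nu=1$. Then $Y=O(k^3)$ and every number has $O(k)$ digits, so the reduction is polynomial.

Part (b). Add isolated vertices until the graph has $k^2$ vertices, and take $\nu=k$. Then $N=2^{\Theta(k)}$, and the reduction takes time $2^{O(k)}$. An algorithm with running time $N^{o(\log N)}$ would decide 3-colorability in time $2^{o(k^2)}$, contrary to ETH. □

Taking the accuracy $\varepsilon=1/N$ shows that, under ETH, the scheme of Theorem 2.3 cannot be made fully polynomial.

## 4 An application

Consider a distribution tree with a supplier at the root, any number of tiers of wholesalers, and $n$ retailers. Demands are independent across retailers and i.i.d. over time, and retailer $i$ has demand variance $\sigma_i^2$. Stage $v$ has cost parameter $r_v$ and lead time $L_v$, which here includes the review period.

Let $S_{vi}\geqslant0$ be the number of periods by which the orders originating at retailer $i$ are committed in advance to stage $v$. The customers of retailer $i$ wait at most $D_i$ periods, so $S_{ii}\leqslant D_i$. Write $v'$ for the parent of $v$, with $S_{v'i}=0$ at the root. In the square-root cost model used in [15], the cost of the supply chain is

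$$SC(S)=\sum_{v\in V}r_v\sqrt{\sum_{i\succeq v}\sigma_i^2\,(S_{v'i}+L_v-S_{vi})^+}. \tag{16}$$

If $S_{vi}$ must be independent of $i$, this is the guaranteed-service model of [6, 10]. Equation (7) of [15] is the case of one supplier, one wholesaler and $D_i=0$, under the *relay rule*
$$S_{v'i}=(S_{vi}-L_v)^+\qquad\text{for every wholesaler } v.$$

**Proposition 4.1.** *Minimizing* (16) *is equivalent to Problem* (1) *with $s=1/2$, $h_v=r_v$ and $a_i=\sigma_i^2$.*

*Proof.* Given $S$, put $x_{vi}=(S_{v'i}+L_v-S_{vi})^+$. Summing along the path from $u$ to $i$ shows that $x$ is feasible, and $f(x)=SC(S)$.

Conversely, given a feasible $x$, define $S_{vi}=(S_{v'i}+L_v-x_{vi})^+$ from the root downwards. Then
$$S_{ii}=\max_{u\preceq i}\Big(\sum_{u\preceq v\preceq i}(L_v-x_{vi})\Big)^+\leqslant D_i.$$
Also $(S_{v'i}+L_v-S_{vi})^+\leqslant x_{vi}$, so $SC(S)\leqslant f(x)$. □

For integer data, Theorems 2.2, 2.3 and 3.1 therefore apply to EOC. The next proposition shows what can be lost by imposing the relay rule.

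**Proposition 4.2.** *For every $m\geqslant3$ there is an $m$-level supply chain in which every policy obeying the relay rule costs at least $\sqrt m/2$ times the optimum.*

*Proof.* Take a path with unit lead times and one retailer, with $\sigma_1=1$ and $D_1=0$. Let $r_v=\sqrt m$ at the retailer and $r_v=1$ elsewhere. If the last wholesaler covers $m-1$ periods and the retailer covers one, the cost is less than $2\sqrt m$.

Under the relay rule, each stage other than the retailer covers a time $x\leqslant1$, at cost $\sqrt x\geqslant x$. The retailer covers some time $x$ at cost $\sqrt{mx}\geqslant\min\{x,m\}$. The covered times add up to at least $m$, so the total cost is at least $m$. □

## 5 Extension

Theorem 2.1 needs only a uniform bound on the economies of scale. Replace $h_vy^s$ by a function $c_v(y)$ with $c_v(0)=0$. For $y>0$, assume that $c_v$ is positive and differentiable, that $c_v'>0$, and that
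$$y^{1-s}c_v'(y)\ \text{ is nonincreasing}. \tag{17}$$
This allows a fixed charge for opening a stock point, stage-dependent exponents in $(0,s]$, and sums of such terms.

**Theorem 5.1.** *Assume that $c_v$ and $c_v'$ can be evaluated in one operation. Let $N\geqslant\sum_vL_v+\sum_ia_i$ be such that $1/N\leqslant c_v'(y)\leqslant N$ for all $v$ and all $1\leqslant y\leqslant(\sum_vL_v)(\sum_ia_i)$. Then the extended problem can be solved with $N^{O(\min\{m,\log N\})}$ operations.*

*Proof.* By (17), $c_v$ is strictly concave for $y>0$. Allow at $v$ the prices $c_v'(y)$, $y>0$, and $\infty$. Put $\psi_v(c_v'(y))=c_v(y)-yc_v'(y)$ and $\psi_v(\infty)=0$. With the convention $c_v'(0)=\infty$, Inequality (2) and Lemma 2.1 hold with $c_v'(y)$ in place of $sh_vy^{s-1}$. Let $\Pi_v$ consist of the values of $c_v'$ at the possible integer loads.

In the proof of Theorem 2.1, the cost at $w$ now rises by
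$$\int_{y_w}^{(1+r)y_w}c_w'(y)\,dy\leqslant\lambda_wy_w\int_1^{1+r}\xi^{s-1}\,d\xi,$$
which is the right side of (5). So $\lambda_u\ell_u^\beta$ still grows by a factor of at least $1/\zeta$ at each step of a chain. It lies in $[1/N,N^2]$, so chains have at most $K$ members. Algorithm 2.1 now applies. □

Finally, when the number of levels is fixed, as in [15], the sizes of the numbers play no role.

**Proposition 5.1.** *For each fixed $m$, Problem* (1) *with real data can be solved with a number of operations polynomial in $|V|$.*

*Proof.* By Lemma 2.1, each retailer can be restricted to the at most $2^m$ feasible vectors determined by its possible chains. A *plan at $v$* chooses one of these for each retailer in the subtree of $v$. Given finite prices for the proper ancestors of $v$, the *value* of a plan is its true cost inside the subtree plus the priced loads that it places on those ancestors. This is an affine function of the prices.

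We construct, from the leaves upwards, a set $\mathcal C_v$ that contains a best plan for every choice of these prices. At a leaf we take all plans.

At another stage $v$, consider the hyperplanes on which two plans in the same set $\mathcal C_c$, for a child $c$, have equal values. They lie in a space of dimension less than $m$, so the cells of their arrangement can be listed in polynomial time [3]. For each cell, combine the best plans of the children and put the result in $\mathcal C_v$.

For all prices of $v$ and its ancestors, some member of $\mathcal C_v$ minimizes the sum of the children's values. Add $\psi_v(\lambda_v)$ and take the infimum over finite $\lambda_v$. By (2), this shows that $\mathcal C_v$ contains a best plan at $v$.

Each of the $m$ levels increases the sizes of the sets only polynomially, and the set at the root contains an optimal solution. □

## References

1 Baker B S. Approximation algorithms for NP-complete problems on planar graphs. J ACM, 1994, 41: 153–180

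2 Datar M, Gionis A, Indyk P, et al. Maintaining stream statistics over sliding windows. SIAM J Comput, 2002, 31: 1794–1813

3 Edelsbrunner H. Algorithms in Combinatorial Geometry. Berlin: Springer, 1987

4 Erdős P, Turán P. On a problem of Sidon in additive number theory, and on some related problems. J London Math Soc, 1941, 16: 212–215

5 Grahl J, Minner S, Dittmar D. Meta-heuristics for placing strategic safety stock in multi-echelon inventory with differentiated service times. Ann Oper Res, 2016, 242: 489–504

6 Graves S C, Willems S P. Optimizing strategic safety stock placement in supply chains. Manuf Serv Oper Manag, 2000, 2: 68–83

7 Grötschel M, Lovász L, Schrijver A. Geometric Algorithms and Combinatorial Optimization. Berlin: Springer, 1988

8 Hochbaum D S, Maass W. Approximation schemes for covering and packing problems in image processing and VLSI. J ACM, 1985, 32: 130–136

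9 Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? J Comput System Sci, 2001, 63: 512–530

10 Inderfurth K. Safety stock optimization in multi-stage inventory systems. Int J Prod Econ, 1991, 24: 103–113

11 Lesnaia E. Optimizing safety stock placement in general network supply chains. PhD Thesis. Cambridge: MIT, 2004

12 Lesnaia E, Vasilescu I, Graves S C. The complexity of safety stock placement in general-network supply chains. MIT, 2005, dspace.mit.edu/handle/1721.1/7537

13 Magnanti T L, Stratila D. Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148, 2012

14 Simpson K F. In-process inventories. Oper Res, 1958, 6: 863–873

15 Wang M, Xie J X, Xiong H C. A class of polynomially solvable 0-1 programming problems and an application. Sci China Math, 2011, 54: 623–632

16 Xie J, Zhou D, Wei J C, et al. Price discount based on early order commitment in a single manufacturer-multiple retailer supply chain. European J Oper Res, 2010, 200: 368–376

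17 Zhao X, Xie J, Wei J C. The value of early order commitment in a two-level supply chain. European J Oper Res, 2007, 180: 194–214

18 Journal article on an exact linear programming approach to the guaranteed service model, September 2026. Singapore Management University repository, ink.library.smu.edu.sg/lkcsb_research/7940
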